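# How far the functional law of the logarithm is uniform over location-dependent bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron (2008) proved that the functional limit law for the local empirical process, with limit set $\mathbb K$, is uniform over constant bandwidths $h\in[h_n,\mathfrak h_n]$. Under his assumptions, we determine how much of it survives when the bandwidth is a sample-dependent function $b(z)$ of the location $z\in\mathbb R^d$, subject to $\|\nabla\log b\|_p\le h^{-\gamma/d+o(1)}$ with $\gamma<1$. Every such function produces, in the limit, the whole of $\kappa\mathbb K$, where
$$\kappa^2=\min\{1,\ 1-\gamma,\ (1-\gamma)p/d\}.$$
If $\mathfrak h_n/h_n\to\infty$, we construct, from the sample and the density, bandwidth functions that produce nothing more. In particular, bounded total variation then allows Stute's constant to be divided by exactly $\sqrt d$. If $\mathfrak h_n/h_n$ is constant and the kernel is radial and nonincreasing, we also find the smallest attainable constant. It solves a covering problem for a capacity, and may have infinitely many corners as a function of $\gamma$.

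**AMS subject classifications:** Primary 60F15, 60F17; secondary 62G07.

**Keywords and phrases:** Empirical processes, functional limit theorems, variable bandwidth, density estimation, capacity.

## 1. Introduction and statement of main results

### 1.1. Introduction

Consider i.i.d. random vectors $(Z_i)_{i\ge1}$ in $\mathbb R^d$ and a compact set $H$ with nonempty interior $\mathring H$. We assume throughout:

**(Hf)** On a neighbourhood of $H$, the law of $Z_1$ has a continuous, positive density $f$.

For $z\in H$, $0<h<1$ and a bounded Borel function $K$, put
$$G_n(K,h,z):=\sum_{i=1}^n\Big[K\Big(\frac{Z_i-z}{h^{1/d}}\Big)-\mathbb EK\Big(\frac{Z_i-z}{h^{1/d}}\Big)\Big],\qquad \Psi_n(h,z)(K):=\frac{G_n(K,h,z)}{\sqrt{2f(z)nh\log(1/h)}}.$$
This normalisation goes back to Stute (1982). The functional limit law for $\{\Psi_n(h_n,z):z\in H\}$ is due to Deheuvels and Mason (1992) on the line, and to Mason (2004) in general. It requires conditions on the bandwidths and on the class $\mathcal G$ in which $K$ varies.

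**(HV)** $0<h_n<1$, $h_n\downarrow0$, $nh_n\uparrow\infty$, $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$.

**(HK)** The elements of $\mathcal G$ are uniformly bounded Borel functions vanishing outside a common bounded set. The class of all their translates and dilates is pointwise separable, and its uniform $L^2$ covering numbers at radius $\epsilon$ are $O(\epsilon^{-v})$ for some $v$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$, and $\|\cdot\|_{\mathcal G}$ for the supremum norm on $\mathcal G$. Set
$$\Psi_\phi(K):=\langle\phi,K\rangle,\qquad \mathbb K:=\{\Psi_\phi:\|\phi\|\le1\}.$$
By (HK), $\mathcal G$ is totally bounded in $L^2(\mathbb R^d)$, so $\mathbb K$ is compact for $\|\cdot\|_{\mathcal G}$.

**Theorem** (Varron, 2008). *Assume (HK), and let $h_n$ and $\mathfrak h_n>2h_n$ satisfy (HV). Almost surely,*
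$$\sup_{h_n\le h\le\mathfrak h_n}\ \sup_{z\in H}\ \inf_{\Psi\in\mathbb K}\|\Psi_n(h,z)-\Psi\|_{\mathcal G}\to0,\tag{1}$$
$$\sup_{h_n\le h\le\mathfrak h_n}\ \inf_{z\in H}\|\Psi_n(h,z)-\Psi\|_{\mathcal G}\to0\quad\text{for all }\Psi\in\mathbb K.\tag{2}$$

Varron takes the functions to be bounded by 1, supported in $[0,1]^d$, and equicontinuous in $L^2$ under translations and dilations. The last property follows from total boundedness. The first two are obtained by a rescaling and an affine change of variable, which multiplies $h$ by a constant and moves $z$ by $O(h^{1/d})$. Our proofs use only (1), which is inherited by smaller bandwidth ranges.

In practice the bandwidth often depends on the location as well as on the data. The outer bound (1) covers all such choices, as do the rates of Einmahl and Mason (2005). The inner bound (2), which makes the constants exact, does not: the point $z$ that it provides depends on $h$, and the bandwidth in use at that point may be a different one.

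Deheuvels and Mason (2004) obtained exact laws in probability for local bandwidths that are uniformly equivalent to $C(z)h_n$, with $C$ a fixed continuous function. Further exact laws, uniform over constant bandwidths, are in Varron and Van Keilegom (2011) and Deheuvels and Ouadah (2013). Particular local rules are analysed by Giné and Sang (2010) and Patschkowski and Rohde (2019). To our knowledge, it has not been determined how irregular a bandwidth function may be before (2) fails, or what replaces (2) beyond that point. We answer both questions on the scale of first order Sobolev norms. The results are stated in §1.2 and proved in §2 and §3.

### 1.2. Statement of the results

Fix $p\in[1,\infty]$ and numbers $\Lambda_n>0$. Let $\mathcal H_n$ be the set of Borel functions $b:H\to[h_n,\mathfrak h_n]$ whose distributional gradient satisfies
$$\|\nabla\log b\|_{L^p(\mathring H)}\le\Lambda_n .$$
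For $p=1$ the norm is read as a total variation, so jumps are allowed. We assume:

**(HΛ)** $\displaystyle\gamma_n:=\max_{h_n\le h\le\mathfrak h_n}\frac{d\log\Lambda_n}{\log(1/h)}\to\gamma\in(-\infty,1)$.

A constant $\Lambda_n$ gives $\gamma=0$. Values of $\gamma$ near 1 allow $b$ to vary almost on the scale of its own window. Put
$$\kappa:=\min\{1,\ 1-\gamma,\ (1-\gamma)p/d\}^{1/2},\qquad \Theta_n(b):=\{\Psi_n(b(z),z):z\in H\}.$$

**Theorem 1.** *Assume (Hf), (HK) and (HΛ), and let $h_n\le\mathfrak h_n$ satisfy (HV).*

*(i) Almost surely,*
$$\lim_{n\to\infty}\ \sup_{b\in\mathcal H_n}\ \sup_{\Psi\in\kappa\mathbb K}\ \inf_{z\in H}\|\Psi_n(b(z),z)-\Psi\|_{\mathcal G}=0.$$

*(ii) Suppose that $\mathfrak h_n/h_n\to\infty$, and let $c\in[\kappa,1]$. There are $C^\infty$ functions $b_n\in\mathcal H_n$, depending measurably on $Z_1,\dots,Z_n$, such that $\Theta_n(b_n)\to c\mathbb K$ almost surely in the Hausdorff distance.*

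When $\mathfrak h_n/h_n$ is bounded, there is less room for avoiding large values of the process, and the answer depends on the kernel. For a single function $K$ with $\|K\|>0$, let
$$D_n(b):=\sup_{z\in H}|\Psi_n(b(z),z)(K)|/\|K\|.$$
This is the maximal standardised deviation of the kernel density estimator with bandwidth $b(z)$, scaled so that its limit is 1 for constant bandwidths.

Put $K_t(y):=e^{t/2}K(e^{t/d}y)/\|K\|$ and
$$\operatorname{Cap}(A):=\inf\{\|\phi\|^2:\langle\phi,K_t\rangle\ge1\text{ for all }t\in A\},\qquad C_k(T):=\inf\sum_{j=1}^k\operatorname{Cap}(A_j).$$
The second infimum is over all covers of $[0,T]$ by $k$ nonempty closed subsets. Clearly $C_k(T)\ge k$. Finally, set
$$\beta:=1\ \text{ if }p\le d,\qquad \beta:=\min\Big\{1,\frac{\max(\gamma,0)}{1-d/p}\Big\}\ \text{ if }p>d .$$
In all cases
$$1-\beta\le\kappa^2.\tag{3}$$

**Theorem 2.** *Assume (Hf) and (HΛ), where $\mathfrak h_n$ satisfies (HV) and $h_n=e^{-T}\mathfrak h_n$ with $0<T<\infty$. Let $K$ be radial and nonincreasing, with $\|K\|>0$ and $\{K\}$ satisfying (HK). Then, almost surely,*
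$$\lim_{n\to\infty}\inf_{b\in\mathcal H_n}D_n(b)=\kappa_T,\qquad\text{where}\quad \kappa_T^2:=\max\Big\{\kappa^2,\ \sup_{k\ge1}\frac{\beta+k(1-\beta)}{C_k(T)}\Big\}.$$

**Outline of the proofs.**

- At a given bandwidth $h$, points where $\Psi_n(h,z)$ is close to $\Psi_\phi$ occur in every cube of volume somewhat above $h^{1-\|\phi\|^2}$. A Poincaré inequality shows that a function $b$ which often takes values near $h$, but never does so at these points, has a large gradient.
- A function in $\mathcal H_n$ is nearly constant on cubes of volume somewhat below $h^\beta$ when $\beta<1$. Such a cube may contain $k$ peaks of the process that together obstruct all bandwidths. This accounts for the second term in $\kappa_T$.
- Conversely, we group the peaks into clusters on finitely many spatial scales, and give each maximal unobstructed cluster a bandwidth of its own. A convexity argument shows that the intermediate scales create no further obstruction.

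**Corollary 1.1.** *Under the assumptions of Theorem 1(ii), with $\mathcal G=\{K\}$ and $\|K\|>0$, we have $\inf_{b\in\mathcal H_n}D_n(b)\to\kappa$ almost surely. For constant $\Lambda_n$, this limit is $\sqrt{\min(1,p/d)}$. Under these assumptions, and also under those of Theorem 2,*
$$\sup_{b\in\mathcal H_n}|D_n(b)-1|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\gamma\le\min\{0,1-d/p\}.$$

*Proof.* The condition on $\gamma$ means that $\kappa=1$. In view of (1) and the two theorems, it remains to check that $\kappa<1$ implies $\kappa_T<1$.

In a cover of $[0,T]$ by $k$ closed sets, one set contains points $s,t$ with $|s-t|\ge T/k$. Its capacity is at least $4/\|K_s+K_t\|^2$. The unit vectors $K_s$ and $K_t$ are distinct, since their $L^1$ norms differ. By continuity and compactness,
$$C_k(T)>k.\tag{4}$$
If $\kappa<1$, then $\beta>0$. The term $k=1$ in $\kappa_T^2$ is less than 1 by (4), and the others are at most $1-\beta/2$. □

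**Corollary 1.2.** *In Theorem 2, if $K$ is the indicator of a centred ball, then $\kappa_T^2=\max\{\kappa^2,\ 4/(4+T)\}$.*

*Proof.* We may take the ball of volume 1. Let $F(v)$ be the integral of $\phi$ over the centred ball of volume $v$. Then $\int F'^2\le\|\phi\|^2$, with equality for radial $\phi$, and $y(t):=\langle\phi,K_t\rangle=e^{t/2}F(e^{-t})$.

Suppose that $y\ge1$ on a closed set $A$ with extreme points $t_0\le t_1$ and measure $|A|$. Use the Cauchy–Schwarz inequality on $[0,e^{-t_1}]$ and a change of variable on $[e^{-t_1},e^{-t_0}]$ to get
$$\|\phi\|^2\ge y(t_1)^2+\int_{t_0}^{t_1}(y/2-y')^2\,dt\ge\frac{y(t_0)^2+y(t_1)^2}2+\frac{|A|}4\ge1+\frac{|A|}4 .$$
For $A=[t_0,t_1]$, equality holds when $F$ is linear up to $e^{-t_1}$, equals $\sqrt v$ up to $e^{-t_0}$, and is constant afterwards. Hence $C_k(T)=k+T/4$. The $k$-th ratio in $\kappa_T^2$ lies between $4/(4+T)$, its value at $k=1$, and $1-\beta$. Now use (3). □

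Smoother kernels, such as Epanechnikov's, behave differently.

**Corollary 1.3.** *In Theorem 2, let $p=\infty$ and $K\in W^{1,2}(\mathbb R^d)$. On $(0,1)$, the function $\gamma\mapsto\kappa_T^2$ is convex, locally piecewise affine and strictly larger than $1-\gamma$. It has infinitely many corners, which accumulate at $0$.*

*Proof.* Here $\|K_t-K_s\|=O(|t-s|)$, so $\langle K_s,K_t\rangle=1-O(|t-s|^2)$. An interval of length $T/k$ therefore has capacity $1+O(k^{-2})$. Since $\beta=\gamma$, the $k$-th ratio is an affine function
$$L_k(\gamma)=1-\gamma+\gamma/k+O(k^{-2}),$$
with an error uniform in $\gamma$. Thus $\sup_kL_k>1-\gamma$, and finitely many $k$ suffice on each interval $[\gamma_0,1)$ with $\gamma_0>0$. As $\gamma\downarrow0$ the supremum tends to 1, whereas $L_k(0)<1$ by (4). So it coincides with no single $L_k$ near 0. □

*Remark 1.* Our bandwidth functions are built from the sample and from $f$. For each $f$ they are legitimate random bandwidths, so Corollary 1.2 of Varron (2008) does not extend to arbitrary local bandwidths. Corollary 1 in the arXiv version of Varron and Van Keilegom (2011) states such an extension for regression estimators, assuming only an order of magnitude for the bandwidth. Its analogue for densities needs a regularity condition in $z$.

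*Remark 2.* Several ingredients are borrowed. The abundance of points with a prescribed profile underlies the work of Orey and Taylor (1974) and Deheuvels and Mason (1995). Lemma 2.2 is a crude form of the Poincaré inequality for perforated domains; see Rauch and Taylor (1975). Capacities of the above kind govern long high excursions of Gaussian fields (Adler, Moldavskaya and Samorodnitsky, 2014). Lipschitz surfaces avoiding sparse random obstacles were constructed by Dirr et al. (2010).

## 2. Proof of Theorem 1

The letter $B$ denotes a positive constant that does not depend on $n$ and may change from line to line. For $g\in L^2(\mathbb R^d)$, write
$$g_{x,t}(y):=e^{t/2}g\big(e^{t/d}(y-x)\big),$$
so that $\|g_{x,t}\|=\|g\|$. If $(a_n)$ satisfies (HV) and $\eta>0$, then for large $n$
$$a_n\ge1/n\qquad\text{and}\qquad a_n^{-\eta}\ge(\log n)^3.\tag{5}$$
Fix a closed cube $Q_0\subset\mathring H$. For small $v>0$, let $\mathcal Q(v)$ be a partition of $Q_0$ into congruent cubes of side between $v^{1/d}$ and $2v^{1/d}$. All cubes have sides parallel to the axes.

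### 2.1. The main tools

#### 2.1.1. Oscillations

**Lemma 2.1.** *Assume (HK), and let $h_n\le\mathfrak h_n$ satisfy (HV). For each $\epsilon>0$ there is a nonrandom $\delta>0$ such that, almost surely for large $n$, the following hold for all $h,h'\in[h_n,\mathfrak h_n]$ and $z,z'\in H$.*

*(a) $|\Psi_n(h,z)(K)-\Psi_n(h,z)(K')|\le\|K-K'\|+\epsilon$ for all $K,K'\in\mathcal G$.*

*(b) $\|\Psi_n(h,z)-\Psi_n(h',z')\|_{\mathcal G}\le\epsilon$ if $|\log(h/h')|\le2\delta$ and $|z-z'|\le\delta h^{1/d}$.*

*Proof.* Elements of $\mathbb K$ are 1-Lipschitz for the $L^2$ distance, so (a) follows from (1).

For (b), put $t=\log(h/h')$ and $x=(z'-z)/h^{1/d}$. Uniformly in $|t|,|x|\le1$,
$$\Psi_n(h',z')(K)=(1+o(1))\,\Psi_n(h,z)(K_{x,t}).$$
The class $\{K_{x,t}:K\in\mathcal G,\ |x|,|t|\le1\}$ satisfies (HK). Hence $\Psi_n$ is eventually bounded on it, and (a) applies to it. Finally, total boundedness gives $\sup_{K\in\mathcal G}\|K_{x,t}-K\|\to0$ as $(x,t)\to0$. □

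#### 2.1.2. Points with prescribed profiles

**Proposition 2.1.** *Under the assumptions of Lemma 2.1, let $\epsilon>0$.*

*(a) Let $\|\phi\|^2<\theta<1$, and let $\mathcal D_n\subset[h_n,\mathfrak h_n]$ be nonrandom sets with $O(n)$ elements. Almost surely for large $n$, for every $h\in\mathcal D_n$ and $Q\in\mathcal Q(h^{1-\theta})$, the concentric cube with half the side of $Q$ contains a point $z$ with $\|\Psi_n(h,z)-\Psi_\phi\|_{\mathcal G}\le\epsilon$.*

*(b) Let $0<s<1$, and let $\phi_1,\dots,\phi_k$ satisfy $\|\phi_j\|^2\ge1-s$ and $\sum_j\|\phi_j\|^2<s+k(1-s)$. Almost surely for large $n$, some $Q\in\mathcal Q(\mathfrak h_n^s)$ contains points $z_1,\dots,z_k$ with $\|\Psi_n(\mathfrak h_n,z_j)-\Psi_{\phi_j}\|_{\mathcal G}\le\epsilon$ for all $j$.*

*Proof.* By Lemma 2.1(a) and total boundedness, we may assume that $\mathcal G$ is finite.

Let $\pi_n$ be an independent Poisson variable of mean $n$. Define $\widetilde\Psi_n$ like $\Psi_n$, with the same centring and normalisation, but using $Z_1,\dots,Z_{\pi_n}$. Since $\mathbb P(\pi_n=n)\ge1/(e\sqrt n)$, an event concerning $\Psi_n$ has probability at most $e\sqrt n$ times that of the corresponding event for $\widetilde\Psi_n$. By (5) and the Borel–Cantelli lemma, it is enough to bound the poissonised failure probabilities by $n^B\exp(-\mathfrak h_n^{-\eta})$ for some $\eta>0$.

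Put $L=\log(1/h)$ and $\tau=(L/(2f(z)nh))^{1/2}$. Then $\tau\to0$ uniformly in $h\in[h_n,\mathfrak h_n]$ and $z\in H$. For $g$ in the linear span of $\mathcal G$, with the same uniformity,
$$\frac1L\log\mathbb E\,e^{L\widetilde\Psi_n(h,z)(g)}=\frac{nh}L\int\big(e^{\tau g(y)}-1-\tau g(y)\big)f(z+h^{1/d}y)\,dy\longrightarrow\frac{\|g\|^2}4 .$$
Also $\langle\phi,g\rangle-\|g\|^2/4\le\|\phi\|^2$. The Gärtner–Ellis lower bound, applied along arbitrary sequences of pairs $(h,z)$, therefore gives, uniformly,
$$\mathbb P\big(\|\widetilde\Psi_n(h,z)-\Psi_\phi\|_{\mathcal G}<\epsilon\big)\ge h^{\|\phi\|^2+o(1)}.\tag{6}$$
Events of this type are independent when their locations are at mutual distances at least $Bh^{1/d}$, with $B$ large enough.

For (a), place at least $h^{-\theta}/B$ such locations in the middle of each cube. The probability that they all fail is at most $\exp(-h^{\|\phi\|^2-\theta+o(1)})$. There are $O(n^2)$ pairs $(h,Q)$, which gives the required bound.

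For (b), write $h=\mathfrak h_n$. In the middle of each cube, place $k$ disjoint families of such locations, each of size at least $h^{s-1}/B$. Since $\|\phi_j\|^2\ge1-s$, the $j$-th family contains a success for $\phi_j$ with probability at least $h^{\|\phi_j\|^2-(1-s)+o(1)}$. All families are independent, and there are at least $h^{-s}/B$ cubes. The failure probability is therefore at most
$$\exp\big(-h^{\sum_j\|\phi_j\|^2-k(1-s)-s+o(1)}\big).\qquad\square$$

#### 2.1.3. A Poincaré inequality

**Lemma 2.2.** *Let $1\le q\le d$, and let $\zeta\in W^{1,q}(Q_0)$, or let $\zeta$ have bounded variation if $q=1$. Suppose that $Q_0$ is partitioned into cubes of side $R$, each containing a cube of side $\rho$ on which $\zeta=0$. Then*
$$\Big|\int_{Q_0}\zeta\Big|\le B\,\big(1+\log(R/\rho)\big)\,\rho^{1-d/q}R^{d/q}\,\|\nabla\zeta\|_{L^q(Q_0)},$$
*where $B$ depends only on $d$, $q$ and $Q_0$.*

*Proof.* Join the small cube to the cell $Q$ containing it by a nested sequence of $O(1+\log(R/\rho))$ cubes, with consecutive sides in ratio at most 2. Let $\rho'\ge\rho$ be the larger side in a consecutive pair. By the $L^1$ Poincaré inequality and Hölder's inequality, the two means of $\zeta$ differ by at most
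$$B\rho'^{\,1-d/q}\|\nabla\zeta\|_{L^q(Q)}\le B\rho^{1-d/q}\|\nabla\zeta\|_{L^q(Q)}.$$
The first mean is zero. Sum along the sequence, multiply by $R^d$, and sum over the cells, using $\sum_Q\|\nabla\zeta\|_{L^q(Q)}\le BR^{-d+d/q}\|\nabla\zeta\|_{L^q(Q_0)}$. □

### 2.2. Proof of part (i) of Theorem 1

Put $q=\min(p,d)$. Then $\kappa^2=\min\{1,(1-\gamma)q/d\}$, and $\|\nabla\log b\|_{L^q(Q_0)}\le B\Lambda_n$ for $b\in\mathcal H_n$. By compactness of $\mathbb K$, it suffices to treat one $\Psi_\phi$ with $\|\phi\|^2<\theta<\kappa^2$, and one $\epsilon>0$.

Take $\delta$ from Lemma 2.1, and let $\mathcal D_n$ consist of the numbers $\mathfrak h_ne^{-l\delta}\ge h_n$, $l=0,1,\dots$. It has $O(\log n)$ elements. Let $n$ be so large that the conclusions of Lemma 2.1 and Proposition 2.1(a) hold. The rest of the argument is deterministic.

Let $b\in\mathcal H_n$. For some $h\in\mathcal D_n$, the set $\{z\in Q_0:|\log(b(z)/h)|\le\delta\}$ has measure at least $1/(B\log n)$. The function
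$$\zeta:=\big(2-\delta^{-1}|\log(b/h)|\big)_+$$
then satisfies
$$\int_{Q_0}\zeta\ge\frac1{B\log n},\qquad\|\nabla\zeta\|_{L^q(Q_0)}\le B\Lambda_n\le Bh^{-\gamma_n/d}.$$

In each $Q\in\mathcal Q(h^{1-\theta})$, consider the cube of side $\rho=\delta h^{1/d}/\sqrt d$ centred at the point given by Proposition 2.1(a). If $\zeta$ vanished on all these cubes, Lemma 2.2 would give
$$\frac1{B\log n}\le B(\log n)\,h^{1/d-1/q}\,h^{(1-\theta)/q}\,h^{-\gamma_n/d}=B(\log n)\,h^{(1-\gamma_n)/d-\theta/q}.$$
The last exponent has a positive limit, and $h\le\mathfrak h_n$. This contradicts (5) once $n$ exceeds a bound independent of $b$.

Hence one of the small cubes contains a point $z$ with $|\log(b(z)/h)|<2\delta$. By Lemma 2.1(b), $\|\Psi_n(b(z),z)-\Psi_\phi\|_{\mathcal G}\le2\epsilon$. □

### 2.3. Construction of the bandwidth functions

Let $\Gamma$ be a finite nonempty set of linear combinations of elements of $\mathcal G$, each of norm 1. For $A\subset[0,\infty)$, let $C_k^\Gamma(A)$ be the infimum of $\sum_{j\le k}\|\phi_j\|^2$ over all families $(\phi_1,\dots,\phi_k)$ such that:

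- $\|\phi_j\|\ge1$ for every $j$;
- for each $t\in A$, there are $j\le k$, $g\in\Gamma$ and $x\in\mathbb R^d$ with $\langle\phi_j,g_{x,t}\rangle\ge1$.

We call such families *admissible* for $A$. We have $C_k^\Gamma(A)\ge k$. For finite $A$ the infimum is finite, as one sees by adding distant translates.

**Proposition 2.2.** *Assume (HK). Let $(a_n)$ satisfy (HV), with $d\log\Lambda_n/\log(1/a_n)\to\gamma$, and suppose that $\kappa<1$. Let $T>0$ and $c>\kappa$ satisfy*
$$c^2C_k^\Gamma([0,T])>\beta+k(1-\beta)\quad\text{for all }k\ge1.\tag{7}$$
*For each $\epsilon>0$ there are $C^\infty$ functions $u_n:\mathbb R^d\to[0,T]$, depending measurably on $Z_1,\dots,Z_n$, such that almost surely for large $n$*
$$\|\nabla u_n\|_{L^p(\mathbb R^d)}\le\Lambda_n,\qquad\max_{g\in\Gamma}\sup_{z\in H}\Psi_n(a_ne^{-u_n(z)},z)(g)\le c+\epsilon .\tag{8}$$

The proof takes four steps.

#### 2.3.1. Step 1: blocking and discretisation

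For $0<\delta<1$, let $\mathbb T\subset[0,T]$ be a finite set within distance $\delta$ of every point of $[0,T]$. We claim that, for small $\delta$, (7) remains true with $\mathbb T$ in place of $[0,T]$.

By (3), $c^2>1-\beta$. Since $C_k^\Gamma\ge k$, this settles all $k$ beyond a bound independent of $\delta$. For the other $k$, put $\omega(\delta)=\max_{g\in\Gamma}\sup_{|t|\le\delta}\|g_{0,t}-g\|$, which tends to 0 with $\delta$. A family admissible for $\mathbb T$, with norms at most $B$, becomes admissible for $[0,T]$ after division by $1-B\omega(\delta)$. Hence $\liminf_{\delta\to0}C_k^\Gamma(\mathbb T)\ge C_k^\Gamma([0,T])$, and the claim follows.

Consequently the continuous convex function
$$w(s):=\max_{1\le k\le\#\mathbb T}\big\{s+k(1-s)-c^2C_k^\Gamma(\mathbb T)\big\}$$
satisfies
$$w(\beta)<0,\qquad w(s)\le s\quad\text{for }s\ge1-c^2.\tag{9}$$

Let $n_i=\lfloor e^{i\delta/2}\rfloor$ and $N_i=\{n_{i-1}+1,\dots,n_i\}$. Within the $i$-th block, write $a=a_{n_i}$ and $r=a^{1/d}$. For large $i$ and $n\in N_i$, (HV) gives $1\le a_n/a\le n_i/n\le e^\delta$.

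Let $\mathcal Z_i$ be a maximal $\delta r$-separated subset of $H$. A *site* is a triple $\sigma=(g,z,t)\in\Gamma\times\mathcal Z_i\times\mathbb T$, with *location* $z$ and *level* $t$. It is *high* at time $n\in N_i$ if
$$G_n(g,ae^{-t},z)>c\sqrt{2f(z)\,n_i\,ae^{-t}\log(1/a)}.$$
If it is not high, then $\Psi_n(ae^{-t},z)(g)\le ce^{\delta/2}$. Apply Lemma 2.1(b) on $[e^{-T-1}a_n,a_n]$ and use linearity. We can then fix $\delta$ so small that (9) holds and, almost surely for large $n$,
$$(g,z,t)\text{ not high}\ \Longrightarrow\ \Psi_n(a_ne^{-t'},z')(g)\le c+\epsilon\tag{10}$$
for all $t'\in[0,T]$ and $z'\in H$ with $|t'-t|\le\delta$ and $|z'-z|\le\delta r$.

#### 2.3.2. Step 2: counting configurations of high sites

Let the elements of $\Gamma$ be supported in the centred ball of radius $M$. Link two sites if their locations are within distance $2Mr$. This splits any set $S$ of sites into *components*. Suppose that $S$ has $k$ components and that its set of levels is $A$. We claim that, uniformly in $S$ for fixed $k$,
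$$\mathbb P\big(\text{for some }n\in N_i,\text{ all sites of }S\text{ are high}\big)\le a^{c^2C_k^\Gamma(A)-o(1)}.\tag{11}$$

To $\sigma=(g,z_\sigma,t)$ associate $v_\sigma=g_{z_\sigma/r,t}$. Let $v=\sum_{\sigma\in S}\mu_\sigma v_\sigma$ be the element of least norm in the convex hull of these vectors. If $v\ne0$, then $\phi=v/\|v\|^2$ satisfies $\langle\phi,v_\sigma\rangle\ge1$ for all $\sigma\in S$. Restrict $\phi$ to the union of the supports of the $v_\sigma$ in each component. These $k$ restrictions have disjoint supports and form an admissible family for $A$. Thus, whether or not $v=0$,
$$\|v\|^2\le1/C_k^\Gamma(A).$$

Let $F(y)=\sum_\sigma\mu_\sigma f(z_\sigma)^{-1/2}v_\sigma(y/r)$. Then $|F|\le B$. By (Hf), each function $v_\sigma\sqrt{f(r\,\cdot)/f(z_\sigma)}$ is within $o(1)$ of $v_\sigma$ in $L^2$, uniformly in $\sigma$. Hence $\mathbb EF(Z_1)^2=a(\|v\|^2+o(1))$.

The event in (11) implies that
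$$\max_{n\le n_i}\sum_{l\le n}\big(F(Z_l)-\mathbb EF(Z_l)\big)>x:=c\sqrt{2n_ia\log(1/a)}.$$
By Bernstein's maximal inequality, this has probability at most
$$\exp\Big(-\frac{x^2}{2n_i\mathbb EF(Z_1)^2+Bx}\Big).$$
Since $x=o(n_ia)$, (11) follows.

Now fix $s\in(0,1]$, $k$, $A$, $\eta>0$ and a constant $B_0$. Consider the sets $S$ with at most $B_0$ sites, $k$ components and set of levels $A$, whose locations form a set of diameter at most $B_0a^{s/d}$. There are $O(a^{-1})$ choices for the first component and $O(a^{s-1})$ for each of the others. By (5), $\sum_ia_{n_i}^{\eta/2}<\infty$. Markov's inequality, (11) and the Borel–Cantelli lemma show that, almost surely for large $i$ and all $n\in N_i$, the number of these sets consisting of high sites is at most
$$a^{c^2C_k^\Gamma(A)-s-k(1-s)-\eta}.\tag{12}$$
In particular, there are none if the exponent is positive.

Let $P$ be the set of locations of the high sites at time $n$. An *$s$-cluster* is a connected component of $P$ when points within distance $8a^{s/d}$ are joined. A subset of $P$ is *obstructed* if it carries a high site at every level in $\mathbb T$.

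Fix $s_0\in(0,1]$ with $s_0>1-c^2$. There is a constant $m$ such that, for each fixed $s\in[s_0,1]$ and $\eta>0$, the following hold almost surely for large $n$:

- **(P1)** $\#P\le a^{c^2-1-\eta}$.
- **(P2)** Every $s$-cluster has fewer than $m$ points.
- **(P3)** There are at most $a^{-w(s)-\eta}$ obstructed $s$-clusters.

Property (P1) is (12) for single sites.

For (P2), choose $k$ with $kc^2>s_0+k(1-s_0)$. Then choose $m$ such that any $m$ points of $\mathcal Z_i$ include $k$ points at mutual distances above $2Mr$. An $s_0$-cluster with at least $m$ points contains a connected set of exactly $m$ points, of diameter at most $8ma^{s_0/d}$. It therefore contains a configuration with $k$ components that (12) excludes. Finally, every $s$-cluster lies in an $s_0$-cluster.

For (P3), choose one high site at each level in each obstructed cluster. By (P2), the resulting sets have diameter at most $8ma^{s/d}$. Sum (12), with $A=\mathbb T$, over $k\le\#\mathbb T$.

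#### 2.3.3. Step 3: definition of $u_n$

In Step 4 we shall choose numbers
$$\max(0,1-c^2)<s_0<\dots<s_J\le1,\qquad w(s_J)<0.\tag{13}$$
Put $\ell_j=a^{s_j/d}\ge r$. By (P3), almost surely for large $n$, no $s_J$-cluster is obstructed. If this fails at time $n$, set $u_n=0$.

Otherwise, *select* an $s_j$-cluster if it is not obstructed and if either $j=0$ or the $s_{j-1}$-cluster containing it is obstructed. Supersets of obstructed sets are obstructed, so the selected clusters partition $P$. For each selected cluster $E$, let $t_E$ be the smallest level at which $E$ carries no high site.

If $E$ is selected at scale $s_j$, mollify the indicator of its $2\ell_j$-neighbourhood at scale $\ell_j$. This gives a $C^\infty$ function $0\le\chi_E\le1$ with $|\nabla\chi_E|\le B/\ell_j$. It equals 1 within distance $\ell_j$ of $E$ and vanishes beyond distance $3\ell_j$.

Distinct clusters selected at scales $s_j\le s_{j'}$ lie in distinct $s_j$-clusters, so they are more than $8\ell_j$ apart. The $\chi_E$ therefore have disjoint supports. Set
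$$u_n:=\sum_Et_E\,\chi_E .$$
This function takes values in $[0,T]$. It is determined by the finite set of high sites, so it depends measurably on the sample.

Given $z'\in H$, choose $z\in\mathcal Z_i$ within distance $\delta r$. If $z\notin P$, no site at $z$ is high, and we apply (10) with a level within $\delta$ of $u_n(z')$. If $z$ belongs to a selected cluster $E$, then $u_n(z')=t_E$, and we apply (10) with $t=t_E$. This proves the second inequality in (8).

#### 2.3.4. Step 4: the gradient of $u_n$

Let $\nu_j$ be the number of clusters selected at scale $s_j$. For $p<\infty$, write $\lambda=p/d$. By (P2),
$$\int|\nabla u_n|^p\le B\sum_{j=0}^J\nu_j\,\ell_j^{d-p}=B\sum_{j=0}^J\nu_j\,a^{-(\lambda-1)s_j}.\tag{14}$$
This is to be compared with $\Lambda_n^p=a^{-\lambda\gamma+o(1)}$.

*Case $p\le d$.* Here $\beta=1$ and $c^2>\kappa^2=(1-\gamma)\lambda$. Take $J=0$ and $s_0=1$, so that (13) follows from (9). By (P1), the right side of (14) is at most $Ba^{c^2-\lambda-\eta}$. This is $o(\Lambda_n^p)$ for small $\eta$.

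*Case $p=\infty$.* Since $\kappa<1$, we have $\beta=\gamma>0$ and $c^2>1-\gamma$. Take $J=0$, and $s_0<\gamma$ so close to $\gamma$ that (13) holds. Then $|\nabla u_n|\le Ba^{-s_0/d}=o(\Lambda_n)$.

*Case $d<p<\infty$.* Now $0<\gamma\le\beta$, $c^2>1-\gamma$ and $(\lambda-1)\beta\le\lambda\gamma$. Choose $s_0$ with $\max(0,1-c^2)<s_0<\gamma$, and then $s^*\in(s_0,\beta)$ with $w(s^*)<0$. By (9), the convex function $W(s):=w(s)+(\lambda-1)s$ satisfies
$$W(s_0)\le\lambda s_0<\lambda\gamma,\qquad W(s^*)<(\lambda-1)\beta\le\lambda\gamma .$$
So there is $\eta>0$ such that $W+\lambda\eta<\lambda\gamma$ on the whole of $[s_0,s^*]$. Let $s_0<\dots<s_J=s^*$ be a subdivision of mesh at most $\eta$.

The $s_0$-clusters are $\ell_0$-separated, so $\nu_0\le Ba^{-s_0}$. The term $j=0$ of (14) is thus $O(a^{-\lambda s_0})$. For $j\ge1$, (P2) and (P3) give $\nu_j\le ma^{-w(s_{j-1})-\eta}$, so the $j$-th term is $O(a^{-W(s_{j-1})-\lambda\eta})$. Each of these finitely many terms is $o(\Lambda_n^p)$. Proposition 2.2 is proved. □

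### 2.4. Proof of part (ii) of Theorem 1

We first reduce to $c=\kappa$. If $c>\kappa$, put $\gamma'=1-c^2d/\min(p,d)<\gamma$, and replace $\Lambda_n$ by $\min_{h_n\le h\le\mathfrak h_n}h^{-\gamma'/d}$. For large $n$ this shrinks $\mathcal H_n$, and the new value of $\kappa$ is $c$. If $\kappa=1$, the constant function $\mathfrak h_n$ works, by (1) and part (i). So let $\kappa<1$, and discard the trivial case $\mathbb K=\{0\}$.

Fix a small $\epsilon>0$. Let $V$ be the span of a finite $\epsilon$-net of $\mathcal G$ in $L^2$, and let $\Gamma$ be a finite $\epsilon$-net of the unit sphere of $V$. For $g,g'\in\Gamma$ and $t\le t'$,
$$|\langle g_{x,t},g'_{x',t'}\rangle|\le\|g\|_\infty\|g'\|_1\,e^{-(t'-t)/2}.$$
Thus any family of such vectors with distinct integer levels has a Gram matrix of operator norm at most some $B_\Gamma$, depending only on $\Gamma$. A given $\phi$ can therefore satisfy $\langle\phi,g_{x,t}\rangle\ge1$, for some $g$ and $x$, at no more than $B_\Gamma\|\phi\|^2$ integer levels. It follows that $C_k^\Gamma([0,T])\ge\max(k,T/B_\Gamma)$. By (3),
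$$\frac{\beta+k(1-\beta)}{C_k^\Gamma([0,T])}\le\frac{B_\Gamma}T+\kappa^2 .$$
Fix $T$ so large that (7) holds with $\kappa+\epsilon$ in place of $c$.

Take $a_n=\mathfrak h_n$ if $\gamma>0$, and $a_n=e^Th_n$ for large $n$ if $\gamma\le0$. In both cases (HΛ) gives $d\log\Lambda_n/\log(1/a_n)\to\gamma$. Since $\mathfrak h_n/h_n\to\infty$, the interval $[e^{-T}a_n,a_n]$ is eventually contained in $[h_n,\mathfrak h_n]$.

Let $b_{n,\epsilon}=a_ne^{-u_n}$, with $u_n$ from Proposition 2.2. Replace it by the constant $\mathfrak h_n$ whenever it is not in $\mathcal H_n$. Almost surely this happens only finitely often.

By (1), each element of $\Theta_n(b_{n,\epsilon})$ is within $o(1)$, uniformly, of some $\Psi_\phi$ with $\|\phi\|\le1$. By (8) and linearity, eventually $\langle\phi,g\rangle\le\kappa+3\epsilon$ for all $g\in\Gamma$. The orthogonal projection $\phi'$ of $\phi$ on $V$ then satisfies
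$$\|\phi'\|\le\kappa+4\epsilon,\qquad\|\Psi_\phi-\Psi_{\phi'}\|_{\mathcal G}\le\epsilon .$$
So, almost surely for large $n$, the set $\Theta_n(b_{n,\epsilon})$ lies within distance $(2+4\sup_{K\in\mathcal G}\|K\|)\epsilon$ of $\kappa\mathbb K$.

Choose increasing integers $m_j$ such that, for $\epsilon=1/j$, this inclusion holds for all $n\ge m_j$ outside an event of probability at most $2^{-j}$. Put $b_n=b_{n,1/j}$ for $m_j\le n<m_{j+1}$, and $b_n=\mathfrak h_n$ for the initial values of $n$. By the Borel–Cantelli lemma, the largest distance from a point of $\Theta_n(b_n)$ to $\kappa\mathbb K$ tends to 0 almost surely. Part (i) provides the other half of the Hausdorff convergence. □

## 3. Proof of Theorem 2

We may assume that $\|K\|=1$, so that $K_t=K_{0,t}$. Note that $K\ge0$.

### 3.1. The upper bound

If $\kappa=1$, then $\kappa_T=1$ and (1) suffices. Let $\kappa<1$ and $\Gamma=\{K,-K\}$.

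Take a family $(\phi_j)$ admissible for $[0,T]$, and let $\phi_j^*$ be the symmetric decreasing rearrangement of $|\phi_j|$. The Hardy–Littlewood inequality gives
$$|\langle\phi_j,K_{x,t}\rangle|\le\langle\phi_j^*,K_t\rangle .$$
Hence the closed sets $A_j=\{t\in[0,T]:\langle\phi_j^*,K_t\rangle\ge1\}$ cover $[0,T]$, and $\operatorname{Cap}(A_j)\le\|\phi_j\|^2$. An empty $A_j$ can be replaced by a singleton, whose capacity is $1\le\|\phi_j\|^2$. Therefore $C_k^\Gamma([0,T])\ge C_k(T)$.

Condition (7) thus holds for every $c>\kappa_T$. Proposition 2.2, with $a_n=\mathfrak h_n$, yields $\limsup_n\inf_{b\in\mathcal H_n}D_n(b)\le\kappa_T$ almost surely.

### 3.2. The lower bound

Theorem 1(i) gives $\liminf_n\inf_{b\in\mathcal H_n}D_n(b)\ge\kappa$. It remains to show that this lower limit is at least $c$ whenever $c>0$ and, for some $k$,
$$\kappa^2<c^2<\frac{\beta+k(1-\beta)}{C_k(T)} .$$
Choose a cover $A_1,\dots,A_k$ of $[0,T]$ by nonempty closed sets, and functions $\phi_j$, such that
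$$\langle\phi_j,K_t\rangle\ge c\quad(t\in A_j),\qquad\sum_j\|\phi_j\|^2<\beta+k(1-\beta).$$
Fix $\epsilon>0$. We shall apply Proposition 2.1 to the class $\{K_t:0\le t\le T\}$, using that, uniformly in $t\in[0,T]$ and $z\in H$,
$$\Psi_n(\mathfrak h_ne^{-t},z)(K)=(1+o(1))\,\Psi_n(\mathfrak h_n,z)(K_t).\tag{15}$$

*Case $\beta=1$.* The function $\phi=\max_j|\phi_j|$ satisfies $\|\phi\|^2<1$, and $\langle\phi,K_t\rangle\ge c$ on all of $[0,T]$. By Proposition 2.1(a) and (15), almost surely for large $n$ there is a single point $z$ with $\Psi_n(h,z)(K)\ge c-2\epsilon$ for all $h\in[h_n,\mathfrak h_n]$. Hence $D_n(b)\ge c-2\epsilon$ for every $b$.

*Case $\beta<1$.* Then $p>d$ and $\beta(1-d/p)\ge\gamma$. Choose $s\in(\beta,1)$ such that $\sum_j\|\phi_j\|^2<s+k(1-s)$. By (3), $\|\phi_j\|^2\ge c^2>1-s$. By Proposition 2.1(b) and (15), almost surely for large $n$ some cube $Q\in\mathcal Q(\mathfrak h_n^s)$ contains points $z_1,\dots,z_k$ with
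$$\Psi_n(\mathfrak h_ne^{-t},z_j)(K)\ge c-2\epsilon\qquad(t\in A_j,\ 1\le j\le k).\tag{16}$$

Let $b\in\mathcal H_n$ and $u=\log(\mathfrak h_n/b)$. By Morrey's inequality, the essential oscillation of $u$ on $Q$ is at most
$$B\Lambda_n\mathfrak h_n^{s(1-d/p)/d}=\mathfrak h_n^{(s(1-d/p)-\gamma)/d+o(1)}\longrightarrow0 .$$
Take $\delta$ from Lemma 2.1. For $n$ beyond a bound independent of $b$, there is $t\in[0,T]$ with $|u-t|\le\delta$ almost everywhere on $Q$. Choose $j$ with $t\in A_j$, and then $z\in Q$ with $|z-z_j|\le\delta h_n^{1/d}$ and $|u(z)-t|\le\delta$. Lemma 2.1(b) and (16) give
$$D_n(b)\ge\Psi_n(b(z),z)(K)\ge c-3\epsilon .$$
Letting $c$ and $\epsilon$ range over countable dense sets completes the proof. □

## References

Adler, R. J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* **42**.

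Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20**.

Deheuvels, P. and Mason, D. M. (1995). On the fractal nature of empirical increments. *Ann. Probab.* **23**.

Deheuvels, P. and Mason, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. *Stat. Inference Stoch. Process.* **7**.

Deheuvels, P. and Ouadah, S. (2013). Uniform-in-bandwidth functional limit laws. *J. Theoret. Probab.* **26**.

Dirr, N., Dondl, P. W., Grimmett, G. R., Holroyd, A. E. and Scheutzow, M. (2010). Lipschitz percolation. *Electron. Commun. Probab.* **15**.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**.

Giné, E. and Sang, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. arXiv:1007.4350.

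Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32**.

Orey, S. and Taylor, S. J. (1974). How often on a Brownian path does the law of iterated logarithm fail? *Proc. London Math. Soc.* **28**.

Patschkowski, T. and Rohde, A. (2019). Locally adaptive confidence bands. *Ann. Statist.* **47**. arXiv:1610.08929.

Rauch, J. and Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* **18**.

Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10**.

Varron, D. (2008). A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. *Electron. J. Stat.* **2**. arXiv:0802.2636.

Varron, D. and Van Keilegom, I. (2011). Uniform in bandwidth exact rates for a class of kernel estimators. *Ann. Inst. Statist. Math.* **63**. arXiv:1201.5507.
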